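\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Chan}{\mathcal{C}han}
\newcommand{\U}{\mathrm{U}}
\newcommand{\tF}{\widetilde F}

\title{\bf Quantum channels, mixed environments,\\ and the depth of traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex functionals of a quantum channel have no traps when the channel is produced by a fully controllable unitary coupling to a large enough environment in a pure state. We study the same kinematic landscapes for a finite environment in an arbitrary state. For affine objectives with values in $[0,1]$, we find the exact worst-case depth of a trap, over systems of all dimensions, as an explicit function of the spectrum of the environment. It is always positive. It equals $1/2$ for pure and for maximally mixed environments of any size, and it tends to zero exactly for families of states whose purifications embezzle entanglement. For $N$ identical noninteracting particles at a finite positive temperature, each of heat capacity $C>0$, it is asymptotically $\ln N/\sqrt{8\pi CN}$. A single warm bath therefore excludes deep traps for systems of every size. The upper bound extends, up to a factor, to convex objectives with bounded gradient and Hessian. For a fixed system with at least three levels and arbitrary convex objectives with values in $[0,1]$, we prove that the worst depth is exponentially small in $N$ and determine the exponent.
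\end{abstract}

\section{Introduction}

A trap of a quantum control problem is a local optimum of the objective which is not global. The theory of control landscapes asks when traps occur, since this decides whether local search can be trusted~\cite{Rabitz2004}. For open systems the basic setting is kinematic: one optimizes over Kraus operators, which form a point of a complex Stiefel manifold~\cite{Pechen2008,Oza2009}. Russkikh, Volkov and Pechen~\cite{RVP} showed that the map from this manifold to the set of channels is open, and deduced that no continuous convex objective has traps.

Physically, their theorem concerns an $n$-level system controlled jointly with an $n^2$-level environment in a pure state. An actual environment has a positive temperature and does not grow with the system. For mixed environments, the absence of traps is known for the mean value of an observable~\cite{Wu2008} and for a fidelity between operations~\cite{WuRabitz}. On the other hand, sums of several mean values can have traps already for closed systems~\cite{Ge}. This leaves the question of what remains of the theorem of~\cite{RVP} for a given environment, and which property of the environment matters.

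We answer this question completely for affine objectives, in the worst case over all systems. The depth of a trap is its distance in value from the global optimum of the same landscape. Theorem~\ref{main} gives an exact formula for the worst depth in terms of the eigenvalues $\sigma_1\ge\sigma_2\ge\dots$ of the state of the environment. The formula shows that no finite environment is free of traps for all systems. It also shows that the depth is governed by the spread of the spectrum on a logarithmic scale: it is small if and only if $\max_j j\sigma_j$ is small (Theorem~\ref{spread}). The same condition characterizes the embezzling of entanglement~\cite{vDH,ZTG}. A large thermal bath satisfies it because its energy fluctuates, whereas pure and maximally mixed states never do.

We then turn to convex objectives. Theorem~\ref{smooth} treats smooth ones uniformly in the size of the system, and Theorem~\ref{convex} treats all of them when the environment is large. For a thermal bath we obtain the sharp asymptotics of the depth. We also find a transition from exponentially to polynomially shallow traps at the size of the largest system that the bath can erase (Theorem~\ref{thermal}).

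The closest quantitative results are the Grothendieck-type inequalities for local maxima of low-rank semidefinite programs~\cite{Montanari,Mei,Liu}. Their errors are controlled by the rank, which corresponds here to the dimension of a pure environment. From these works we take the idea of averaging the Hessian over Gaussian directions built from an optimal solution. Directions of the form $Z-UZ^\dagger U$ are used in~\cite{McRae}. Traps at permutation matrices for diagonal objectives appear in~\cite{Ge}, and embezzling states were applied to Grothendieck inequalities, for a different purpose, in~\cite{RegevVidick}. The main new steps are a transport of the optimal solution between the levels of the environment, and a construction which turns the dual of this transport problem into a trap.

Sec.~\ref{sec:prelim} describes the model. Sec.~\ref{sec:main} states the formula and its first consequences. Convex objectives are considered in Sec.~\ref{sec:convex} and thermal environments in Sec.~\ref{sec:thermal}, and Sec.~\ref{sec:concl} concludes. The longer proofs are in Appendices~\ref{A}--\ref{D}.

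\section{Quantum channels and mixed environments}
\label{sec:prelim}

This section fixes the notation; see~\cite{Watrous} for background. Let $\Chan(n)$ be the convex set of quantum channels on $n\times n$ matrices. The Choi matrix of a linear map $\Phi$ is $C_\Phi=\sum_{i,j}|i\rangle\langle j|\otimes\Phi(|i\rangle\langle j|)$, and $\Phi$ is a channel exactly when $C_\Phi\ge0$ and $\Tr_2C_\Phi=\I$. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_1$. We write $x_+=\max(x,0)$, $[L]=\{1,\dots,L\}$ and $H_L=\sum_{x\in[L]}1/x$.

The environment has $k$ levels and starts in the state
\[
\sigma=\sum_{e=1}^k\sigma_e|e\rangle\langle e|,\qquad \sigma_1\ge\dots\ge\sigma_k\ge0 .
\]
Every joint evolution $U\in\U(nk)$ is assumed to be available. It produces the channel
\[
\Phi_U(\rho)=\Tr_2\bigl[U(\rho\otimes\sigma)U^\dagger\bigr].
\]
Write operators on $\CC^n\otimes\CC^k$ in blocks, $X=\sum_{a,e}X_{ae}\otimes|a\rangle\langle e|$. By unitarity, the maps $\Phi_{U,e}(\rho)=\sum_aU_{ae}\rho U_{ae}^\dagger$ are channels, and
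\begin{equation}\label{conditional}
\Phi_U=\sum_e\sigma_e\Phi_{U,e},\qquad \sum_e\Phi_{U,e}(\I)=k\I .
\end{equation}
An objective $F$ on $\Chan(n)$ defines the kinematic landscape $\tF(U)=F(\Phi_U)$ on $\U(nk)$.

\begin{remark}
If $\sigma$ has rank $r$, then $\Phi_U$ depends only on $nr$ columns of $U$, that is, on a point of the Stiefel manifold $V_{nr}(\CC^{nk})$~\cite{Wu2008}. The projection onto this manifold is continuous and open, so the local extrema of the two landscapes correspond to each other. The setting of~\cite{RVP} for $\Chan(n)$ is $r=1$, $k=n^2$.
\end{remark}

\begin{definition}
The depth of a local maximum $U$ of $\tF$ is $\sup\tF-\tF(U)$, and the depth of a local minimum is $\tF(U)-\inf\tF$. Let $\delta_n(\sigma)$ be the supremum of the depths of local maxima over all affine $F\colon\Chan(n)\to[0,1]$, and put
\[
\delta(\sigma)=\sup_n\delta_n(\sigma).
\]
Let $\delta^{\rm conv}_n(\sigma)$ be the supremum of the depths of local minima over all convex $F\colon\Chan(n)\to[0,1]$.
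\end{definition}

Replacing $F$ by $1-F$ shows that $\delta_n\le\delta_n^{\rm conv}$. Affine objectives with values in $[0,1]$ include the success probability of every experiment that uses the channel once, such as state discrimination or error recovery. We call an objective \emph{classical} if
\begin{equation}\label{classical}
F(\Phi)=\sum_{x,y=1}^np(x)\,h(x,y)\,\langle y|\Phi(|x\rangle\langle x|)|y\rangle
\end{equation}
for a probability distribution $p$ and rewards $h(x,y)\in[0,1]$. We will use the following standard fact.

\begin{proposition}\label{psd}
Every affine $F\ge0$ on $\Chan(n)$ has the form $F(\Phi)=\Tr(\Gamma C_\Phi)$ with $\Gamma\ge0$.
\end{proposition}
\begin{proof}
Write $F(\Phi)=\Tr(\Gamma_0C_\Phi)$ with $\Gamma_0$ Hermitian. The minimization of $F$ is a semidefinite program with the strictly feasible point $\I/n$. By duality there is a Hermitian $Y$ with $Y\otimes\I\le\Gamma_0$ and $\Tr Y=\min F\ge0$. Take $\Gamma=\Gamma_0-Y\otimes\I+n^{-1}(\Tr Y)\I$.
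\end{proof}

\section{The depth of traps}
\label{sec:main}

In this section we state the main result and identify the environments with shallow traps. Put $\sigma_j=0$ for $j>k$ and let
\[
S(x)=\int_0^x\sigma_{\lceil y\rceil}\,dy,\qquad x\ge0 .
\]
This is the concave piecewise linear function with $S(j)=\sigma_1+\dots+\sigma_j$. Define
\begin{equation}\label{Delta}
\Delta(\sigma)=\min_{0\le\theta\le1/2}\ \max_{j\in[k]}\left[S(j)-(1-\theta)\,S\Bigl(\frac{\theta j}{1-\theta}\Bigr)\right].
\end{equation}
The maximum equals $1$ at $\theta=0$ and $1/2$ at $\theta=1/2$, and the term $j=k$ is at least $\theta$. Hence a minimizer $\theta_*$ satisfies
\begin{equation}\label{theta}
0<\theta_*\le\Delta(\sigma)\le1/2 .
\end{equation}

\begin{theorem}\label{main}
For every density matrix $\sigma$ one has $\delta(\sigma)=\Delta(\sigma)$. More precisely:
\begin{enumerate}
\item[(a)] For every $n$ and every affine $F\colon\Chan(n)\to[0,1]$, each local maximum $U$ of $\tF$ satisfies $\tF(U)\ge\max\tF-\Delta(\sigma)$. The same holds at every point where the Hessian of $\tF$ is negative semi-definite.
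\item[(b)] For every $\varepsilon>0$ there are a dimension $n$ and a classical objective $F$ for which the swap of the environment with a $k$-level subsystem is a local maximum of depth greater than $\Delta(\sigma)-\varepsilon$. A local maximum of such depth persists under all sufficiently small perturbations of the affine objective $F$ and of $\sigma$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Appendices~\ref{A} and~\ref{B}. The size of $\Delta(\sigma)$ is controlled by the single number
\[
w=w(\sigma)=\max_j\,j\sigma_j\in(0,1].
\]

\begin{theorem}\label{spread}
For every $\sigma$,
\begin{equation}\label{wbounds}
\frac{w}{1+w}\le\delta(\sigma)\le w\Bigl(1+\ln\frac1w\Bigr).
\end{equation}
If $\sigma$ is pure or maximally mixed, then $\delta(\sigma)=1/2$. As $k\to\infty$, the least value of $\delta(\sigma)$ over $k$-level environments is $(1+o(1))\ln\ln k/\ln k$. The spectrum $\sigma_j=1/(jH_k)$ attains this asymptotics.
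\end{theorem}
\begin{proof}
Write $\Delta=\Delta(\sigma)$ and $M=(1-\theta)/\theta\ge1$. Since $\sigma_{\lceil y\rceil}\le w/y$,
\begin{equation}\label{window}
S(j)-(1-\theta)S(j/M)\le\theta+S(j)-S(j/M)\le\theta+w\ln M .
\end{equation}
The choice $M=1/w$ gives the upper bound in~\eqref{wbounds}. Next, $S(j/M)\le S(j)-(1-1/M)j\sigma_j$. So the left side of~\eqref{window} is at least $\theta S(j)+(1-2\theta)j\sigma_j\ge(1-\theta)j\sigma_j$. With~\eqref{theta} this gives
\begin{equation}\label{wlower}
\Delta\ge(1-\theta_*)w\ge(1-\Delta)w ,
\end{equation}
which is the lower bound. Pure and maximally mixed states have $w=1$, so $\Delta=1/2$. The spectrum $1/(jH_k)$ has $w=1/H_k$, so $\Delta\le(1+o(1))\ln\ln k/\ln k$ for it.

Now let $\sigma$ be any state with $\Delta<1/4$, and take $\theta=\theta_*$, so that $M\ge1/\Delta-1$. The function $S(x)-(1-\theta)S(x/M)$ vanishes at $0$ and is convex between consecutive integers. Hence it is at most $\Delta$ on $[0,k]$, and $S(x)\le\Delta+S(x/M)$ there. Iterate this $m=\lceil\ln k/\ln M\rceil$ times, starting from $x=k$. Since $S(1)\le w\le2\Delta$, we get $1\le(m+2)\Delta$. Therefore $(1/\Delta-3)\ln(1/\Delta-1)\le\ln k$, and $\Delta\ge(1-o(1))\ln\ln k/\ln k$.
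\end{proof}

\begin{remark}
By~\cite[Theorem 6]{ZTG}, a sequence of pure bipartite states is a universal embezzling family, under local operations and classical communication, if and only if the spectra of its marginals satisfy $\max_l(\sigma_l+\dots+\sigma_{2l-1})\to0$. This maximum lies between $w/2$ and $w$. Thus $\delta$ tends to zero along a sequence of environments if and only if their purifications form such a family. The spectrum $1/(jH_k)$ is that of the van Dam--Hayden state~\cite{vDH}.
\end{remark}

\begin{remark}
Depth is measured against the best value attainable with the same environment. This value is never below the optimum over unitary channels, but it may be below the optimum over all channels. The value $1/2$ for pure environments agrees with~\cite{RVP}, because there the environment grows with the system.
\end{remark}

\section{Convex objective functionals}
\label{sec:convex}

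We now give two extensions of the upper bound to convex objectives. Both are proved in Appendix~\ref{C}. The first is again uniform in the dimension of the system.

\begin{theorem}\label{smooth}
Let $\varrho$ be a state of the system and a finite reference system, and let $F(\Phi)=\varphi((\Phi\otimes\mathrm{id})(\varrho))$. Assume that $\varphi$ is convex on the set of density matrices and is $C^2$ in a neighbourhood of this set. Assume also that, at every density matrix, the eigenvalues of $\nabla\varphi$ lie in an interval of length $b_1$ and $\varphi''[X,X]\le b_2\|X\|_F^2$ for Hermitian $X$, where $b_1>0$ and $b_2\ge0$. Then every local minimum of $\tF$ has depth at most $(b_1+4b_2)\Delta(\sigma)$.
\end{theorem}

For $\varphi(\eta)=\|\eta-\eta_0\|_F^2$ with a density matrix $\eta_0$, one can take $b_1=4$ and $b_2=2$, and the bound is $12\Delta(\sigma)$. A maximally entangled $\varrho$ then gives the normalized channel generation functional $n^{-2}\|\Phi-\Phi_0\|_F^2$. The state $\varrho=\frac13\sum_{i=1}^3\rho_i\otimes|i\rangle\langle i|$ gives $2/3$ times the three-state gate generation functional considered in~\cite{RVP}.

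The second extension needs a large environment but no regularity of $F$. After rescaling, it applies to the free energy and to distances in the diamond norm. It compares a local minimum with the optimum over all channels.

\begin{theorem}\label{convex}
Let $r\ge1$ be an integer with $2n^2r+n^4\le k$, and let $F\colon\Chan(n)\to[0,1]$ be convex. Then every local minimum $U$ of $\tF$ satisfies
\[
\tF(U)\le\inf_{\Chan(n)}F+4n^2\bigl(1-S(r)\bigr).
\]
\end{theorem}

\section{Thermal environments}
\label{sec:thermal}

Here we apply the preceding results to $\sigma=\tau^{\otimes N}$. We assume that $\tau$ is a $d$-level state of full rank which is not maximally mixed, that is, a Gibbs state of a nontrivial Hamiltonian at a finite positive temperature. Put
\[
s=-\Tr\tau\ln\tau,\qquad C=\Tr\tau(\ln\tau)^2-s^2,\qquad D=-\ln d-\frac1d\Tr\ln\tau .
\]
In units of the Boltzmann constant, $s$ is the entropy and $C>0$ is the heat capacity of one particle. The number $D>0$ is the relative entropy of $\I/d$ with respect to $\tau$.

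\begin{theorem}\label{thermal}
Fix $\tau$ as above, let $N\to\infty$, and let $n=n(N)$.
\begin{enumerate}
\item[(a)] If $\liminf N^{-1}\ln n>\ln d-s$, then
\[
\delta_n(\tau^{\otimes N})\sim\delta(\tau^{\otimes N})\sim\frac{\ln N}{\sqrt{8\pi CN}} .
\]
\item[(b)] If $\limsup N^{-1}\ln n<\ln d-s$, then there is $\gamma>0$ with the following property. For large $N$ and every affine $F\colon\Chan(n)\to[0,1]$, each local maximum $U$ of $\tF$ satisfies $\tF(U)\ge\max_{\Chan(n)}F-e^{-\gamma N}$.
\item[(c)] If $n\ge3$ is fixed, then both $\delta_n(\tau^{\otimes N})$ and $\delta_n^{\rm conv}(\tau^{\otimes N})$ are $\exp\bigl(-DN+O(\sqrt N)\bigr)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{D}. The boundary between (a) and (b) is the entropy $N(\ln d-s)$ that the bath can still absorb. It is therefore the Landauer limit for erasing the system~\cite{Landauer}. The exponent in (c) is a relative entropy with its arguments in the order that appears in the third law of thermodynamics~\cite{Wilming}. By (c), the exact absence of traps proved in~\cite{RVP} fails at every positive temperature, already for a qutrit and for arbitrarily large baths.

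\section{Conclusions}
\label{sec:concl}

We have determined the worst depth of kinematic traps for affine objectives and every finite environment. Two different properties of a thermal bath make the traps shallow. If the bath can absorb the entropy of the system, they are exponentially shallow. If it cannot, its energy fluctuations still bound their depth, however large the system is.

The results pass to control fields in the usual way. If the map from controls to $\U(nk)$ is continuous and onto, every trap constructed here lifts to a dynamic trap of the same depth. The upper bounds hold at every control at which this map is open. We make no claim about singular controls or restricted couplings. The exponent in Theorem~\ref{thermal}(c) for $n=2$ also remains open.

\appendix

\section{Proof of Theorem~\ref{main}(a)}
\label{A}

Extend $F$ to all completely positive maps by the formula of Proposition~\ref{psd}. A map with Kraus operators $L_l$ then has the value $\sum_lq(L_l)$, where $q$ is a positive semi-definite Hermitian form. The Hermitian form
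\[
Q(X)=\sum_{a,e}\sigma_e\,q(X_{ae})
\]
is also positive semi-definite, and $\tF(U)=Q(U)$. Let $Q(\cdot,\cdot)$ be the associated sesquilinear form.

Fix $U$. Define a Hermitian matrix $\Lambda$ by requiring $\Tr(\Lambda Y)=\re Q(U,UY)$ for all Hermitian $Y$. Then
\begin{equation}\label{Lambda}
\Tr\Lambda=\tF(U),\qquad\Tr\bigl[\Lambda(\I\otimes|e\rangle\langle e|)\bigr]=\sigma_eF(\Phi_{U,e})\ge0 .
\end{equation}
For anti-Hermitian $A$, expansion of $Q(Ue^{tA})$ gives
\begin{equation}\label{hess}
\mathcal H(A):=\frac12\frac{d^2}{dt^2}\Big|_{t=0}\tF(Ue^{tA})=Q(UA)-\Tr(\Lambda A^\dagger A).
\end{equation}

\begin{proposition}\label{average}
For $e\in[k]$, let $\Psi_e$ be $p_e\ge0$ times a channel, with Kraus operators $L_{el}$. Put $\Sigma=k^{-1}\sum_e\Psi_e(\I)$. Let $g_{ael}$ be independent standard complex Gaussian variables, and set
\[
Z=\frac1{\sqrt k}\sum_{a,e,l}g_{ael}\,L_{el}\otimes|a\rangle\langle e|,\qquad A=U^\dagger Z-Z^\dagger U .
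\]
Then
\[
\E\,\mathcal H(A)\ge\sum_e\sigma_eF(\Psi_e)-(\max_ep_e)\,\tF(U)-\Tr\bigl[\Lambda U^\dagger(\Sigma\otimes\I)U\bigr].
\]
\end{proposition}
\begin{proof}
Every term that is quadratic in the variables $g$, or quadratic in their conjugates, has mean zero. Since $UA=Z-UZ^\dagger U$, it follows that
\[
\E\,Q(UA)=\E\,Q(Z)+\E\,Q(UZ^\dagger U)\ge\E\,Q(Z)=\sum_e\sigma_eF(\Psi_e).
\]
For the same reason, $\E A^\dagger A=\E Z^\dagger Z+U^\dagger(\E ZZ^\dagger)U$. Here $\E Z^\dagger Z=\sum_ep_e\,\I\otimes|e\rangle\langle e|$ and $\E ZZ^\dagger=\Sigma\otimes\I$. Substitute into~\eqref{hess} and use~\eqref{Lambda}.
\end{proof}

Let $U_*$ be a global maximum. Relabel the channels $\Phi_{U_*,e}$ as $\Phi_1^*,\dots,\Phi_k^*$ so that the numbers $f_j=F(\Phi_j^*)\in[0,1]$ are nonincreasing, and put $f_{k+1}=0$. By~\eqref{conditional} and the rearrangement inequality, $\max\tF\le\sum_j\sigma_jf_j$.

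We move these channels to more probable levels of the environment. Take $\theta=\theta_*$, and let $\pi_{ej}$ be the length of the interval
\[
[(e-1)(1-\theta),\,e(1-\theta)]\cap[(j-1)\theta,\,j\theta],\qquad e,j\in[k].
\]
Since $\theta\le1/2$, we have $\sum_e\pi_{ej}=\theta$ and $\sum_j\pi_{ej}\le1-\theta$. Set $\Psi_e=\sum_j\pi_{ej}\Phi_j^*$. Then $p_e\le1-\theta$, and $\Sigma=\theta\I$ by~\eqref{conditional}. The two subtracted terms in Proposition~\ref{average} therefore add up to at most $\tF(U)$.

Put $\sigma'_j=\sum_e\sigma_e\pi_{ej}$. Then $\sum_e\sigma_eF(\Psi_e)=\sum_j\sigma_j'f_j$ and $\sigma_1'+\dots+\sigma_j'=(1-\theta)S(\theta j/(1-\theta))$. Summation by parts gives
\[
\sum_j(\sigma_j-\sigma'_j)f_j=\sum_j(f_j-f_{j+1})\left[S(j)-(1-\theta)S\Bigl(\frac{\theta j}{1-\theta}\Bigr)\right]\le\Delta(\sigma).
\]
Thus at every point $U$,
\begin{equation}\label{key}
\E\,\mathcal H(A)\ge\max\tF-\tF(U)-\Delta(\sigma).
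\end{equation}
If the Hessian is negative semi-definite, the left side is at most zero. This proves (a).

\section{Proof of Theorem~\ref{main}(b)}
\label{B}

We begin with a criterion for local maxima of a classical objective~\eqref{classical}. Call an input basis vector $u=(x,e)$ of $\CC^n\otimes\CC^k$ an \emph{item}, and an output basis vector $o=(y,a)$ a \emph{slot}. With $b(u,o)=p(x)\sigma_eh(x,y)$ we have
\[
\tF(U)=\sum_{u,o}b(u,o)|U_{ou}|^2 .
\]
Let $U_0$ be the permutation matrix of a bijection $u\mapsto o(u)$. Exchanging the slots of two items changes $\tF$ by
\[
\chi(u,u')=b(u,o(u'))+b(u',o(u))-b(u,o(u))-b(u',o(u')).
\]
Call the pair $u,u'$ \emph{neutral} if $b(\cdot,o(u))=b(\cdot,o(u'))$ or $b(u,\cdot)=b(u',\cdot)$.

\begin{proposition}\label{exchange}
If $\chi(u,u')<0$ for every pair that is not neutral, then $U_0$ is a local maximum of $\tF$. Moreover, every continuous function sufficiently close to $\tF$ in the uniform norm has a local maximum with value close to $\tF(U_0)$.
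\end{proposition}
\begin{proof}
The two conditions in the definition of a neutral pair are equivalence relations on items. Let $K_1$ and $K_2$ be the groups of unitaries that are block diagonal with respect to the first and the second relation. Then $\tF(U_0V_1XV_2)=\tF(U_0X)$ for $V_i\in K_i$ and unitary $X$.

Let $\mathfrak m$ be the space of anti-Hermitian matrices supported on the pairs that are not neutral. Together with the Lie algebras of $K_1$ and $K_2$, it spans the Lie algebra of $\U(nk)$. Hence the map $(V_1,A,V_2)\mapsto U_0V_1e^AV_2$ on $K_1\times\mathfrak m\times K_2$ is a submersion at $(\I,0,\I)$. Its values with small $A$ cover a neighbourhood of $U_0$, and by invariance a neighbourhood of the compact set $\mathcal O=U_0K_1K_2$.

The columns of $e^A$ are unit vectors, so
\[
\tF(U_0e^A)-\tF(U_0)=\sum_{\{u,u'\}}\chi(u,u')|A_{uu'}|^2+O(\|A\|_F^3).
\]
This is negative for small nonzero $A\in\mathfrak m$. Thus $\tF$ is constant on $\mathcal O$ and strictly smaller on the rest of some compact neighbourhood of $\mathcal O$. A function sufficiently close to $\tF$ attains its maximum over this neighbourhood at an interior point.
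\end{proof}

\noindent\textbf{Step 1: duality.}
Let $G(t)=\sum_e(\sigma_e-t)_+$. For $t\ge0$ we have $S(x)\le G(t)+tx$, with equality for some $t\in\{0,\sigma_1,\dots,\sigma_k\}$. With $t$ ranging over this finite set,
\[
\Delta:=\Delta(\sigma)=\min_{0\le\theta\le1}\ \max_{j,t}\,\bigl[S(j)-(1-\theta)G(t)-\theta tj\bigr].
\]
Allowing $\theta>1/2$ changes nothing, since the term $(j,t)=(k,0)$ equals $\theta$. By the minimax theorem there are pairs $(j_c,t_c)$, $c\in[J]$, and probabilities $\nu_c>0$ such that
\[
\sum_c\nu_cS(j_c)=\Delta+\mu,\qquad\mu=\max\Bigl\{\sum_c\nu_cG(t_c),\ \sum_c\nu_ct_cj_c\Bigr\}.
\]
In particular $\mu\le1-\Delta$. Fix $0<\varepsilon<\Delta/3$ and put $t'_c=t_c+\varepsilon/k$. For $\lambda\in[0,1]$ let
\[
v_{ce}=(1-\lambda)\Bigl(1-\frac{t_c'}{\sigma_e}\Bigr)_++\lambda\Bigl(1-\frac\varepsilon k(1-\sigma_e)\Bigr),
\]
where the first term is zero if $\sigma_e=0$. Define
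\[
\alpha=\sum_c\nu_ct'_cj_c\le\mu+\varepsilon,\qquad\beta=\sum_{c,e}\nu_c\sigma_ev_{ce}.
\]
We have $\beta\le\mu$ at $\lambda=0$ and $\beta\ge1-\varepsilon>\mu+2\varepsilon$ at $\lambda=1$. Choose $\lambda\in(0,1)$ with $\beta=\mu+2\varepsilon$, so that $\beta>\alpha$. Then $v_{ce}\in(0,1]$ is a strictly increasing function of $\sigma_e$, and
\begin{equation}\label{regret}
\sigma_e(1-v_{ce})\le t'_c .
\end{equation}

\noindent\textbf{Step 2: the objective.}
Let $L$ be large. The system has the basis $|z,a\rangle$, where $z=(i,c,x)\in\mathbb Z_3\times[J]\times[L]$ and $a\in[k]$. Define
\[
p(z,a)=\frac{\nu_c}{3kH_L\,x},\qquad P(z,e)=\frac{\nu_c\sigma_ev_{ce}}x,\qquad T(z)=\frac{\nu_ct'_c}x .
\]
For $z'=(i',c',x')$ the rewards are
\[
h\bigl((z,a),(z',e')\bigr)=
\begin{cases}
v_{ce'}&\text{if }z'=z,\\
1&\text{if }i'=i+1\text{ and }P(z',e')>T(z),\\
0&\text{otherwise.}
\end{cases}
\]
Let $U_0|z,a\rangle|e\rangle=|z,e\rangle|a\rangle$. In units of $1/(3kH_L)$, the item $(z,a,e)$ contributes $P(z,e)$ to $\tF(U_0)$. Hence $\tF(U_0)=\beta$.

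\medskip\noindent\textbf{Step 3: $U_0$ is a local maximum.}
Consider two items $(z,a,e)$ and $(z',a',e')$. Suppose first that $z=z'$. If $\sigma_e=\sigma_{e'}$, the pair is neutral. Otherwise $\chi$ is a positive multiple of $-(\sigma_e-\sigma_{e'})(v_{ce}-v_{ce'})<0$.

Suppose now that $z\ne z'$. If $\sigma_e=\sigma_{e'}=0$, the pair is neutral. Otherwise the two items together make a positive contribution before the exchange. After it, at most one of them is rewarded, because $i'=i+1$ and $i=i'+1$ cannot both hold in $\mathbb Z_3$. If neither is rewarded, then $\chi<0$. If, say, the first is rewarded, then by~\eqref{regret} it gains at most $T(z)$, while the second loses $P(z',e')>T(z)$. Again $\chi<0$, and Proposition~\ref{exchange} applies.

\medskip\noindent\textbf{Step 4: a better permutation.}
The numbers $P$ and $T$ do not depend on $i$, so we regard them as functions of triples $(c,x,e)$. Put $T_0=(\beta-\alpha)/(kJ)$. Call a triple a \emph{request} if $e\le j_c$ and $1/L\le T\le T_0$.

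Let $y\in[1/L,T_0]$. At most $\sum_cj_c\nu_ct_c'/y=\alpha/y$ requests have $T\ge y$. For fixed $c$ and $e$, we have $\nu_c\sigma_ev_{ce}/y\le L$, so at least $\nu_c\sigma_ev_{ce}/y-1$ values $x\in[L]$ satisfy $P>y$. Hence the number of triples with $P>y$ is at least
\[
\beta/y-kJ\ge\alpha/y .
\]
List the requests by decreasing $T$ and all triples by decreasing $P$. The two counts show that the $l$-th triple has $P$ greater than the value of $T$ of the $l$-th request. Match them.

If $(c,x,e)$ is matched to $(c',x',e')$, send the item $|i,c,x,a\rangle|e\rangle$ to the slot $|i+1,c',x',e'\rangle|a\rangle$, for all $i$ and $a$. This assignment is injective, and each of these items receives the reward $1$. Extend it to a permutation $U_1$. All rewards are nonnegative, so
\[
\tF(U_1)\ge\sum_c\nu_cS(j_c)\,\frac1{H_L}\sum_{\substack{x\in[L]\\ \nu_ct_c'/T_0\le x\le\nu_ct'_cL}}\frac1x\ \longrightarrow\ \Delta+\mu\qquad(L\to\infty).
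\]
The depth of $U_0$ is therefore at least $\Delta-2\varepsilon-o(1)$. Since $\varepsilon$ was arbitrary, this proves the existence claim in (b). Persistence follows from Proposition~\ref{exchange}.

\section{Proofs of Theorems~\ref{smooth} and~\ref{convex}}
\label{C}

\begin{proof}[Proof of Theorem~\ref{smooth}]
Let $U$ be a local minimum, let $\eta=(\Phi_U\otimes\mathrm{id})(\varrho)$, and let $\lambda$ be the largest eigenvalue of $\nabla\varphi(\eta)$. The affine objective
\[
F_0(\Phi)=b_1^{-1}\Tr\bigl[(\lambda\I-\nabla\varphi(\eta))\,(\Phi\otimes\mathrm{id})(\varrho)\bigr]
\]
takes values in $[0,1]$. Put $\omega=\max\tF_0-\tF_0(U)$. By convexity of $\varphi$, the depth of $U$ is at most $b_1\omega$.

Let $Z$ and $A$ be the random matrices for which~\eqref{key} holds with the objective $F_0$. Define $T(X)=\Tr_{\rm env}[X(\varrho\otimes\sigma)U^\dagger]$, where $X$ and $U$ act trivially on the reference system. The derivative of the output state along $Ue^{tA}$ is $\dot\eta=T(UA)+T(UA)^\dagger$. The second derivative of $\tF$ along this curve is nonnegative. By the chain rule and~\eqref{key},
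\begin{equation}\label{second}
0\le-2b_1(\omega-\Delta)+b_2\,\E\|\dot\eta\|_F^2,\qquad\Delta=\Delta(\sigma).
\end{equation}

We have $\|T(X)\|_F\le\|T(X)\|_1\le\|X(\varrho\otimes\sigma)^{1/2}\|_F$ and $\E ZZ^\dagger=\theta_*\I$. Therefore $\E\|T(UZ^\dagger U)\|_F^2\le\theta_*\le\Delta$. Next, $T(L\otimes|a\rangle\langle e|)=\sigma_eL\varrho U_{ae}^\dagger$, so
\[
\E\|T(Z)\|_F^2\le\frac1k\sum_{a,e,l}\sigma_e^2\,\|L_{el}\varrho^{1/2}\|_F^2\,\|U_{ae}\varrho^{1/2}\|_F^2=\frac1k\sum_e\sigma_e^2p_e\le(1-\theta_*)w\le\Delta ,
\]
by~\eqref{wlower}. The cross term has mean zero. Hence $\E\|T(UA)\|_F^2\le2\Delta$ and $\E\|\dot\eta\|_F^2\le8\Delta$. Now~\eqref{second} gives $b_1\omega\le(b_1+4b_2)\Delta$.
\end{proof}

The next proof rotates the most probable levels into a part of the environment that they do not occupy. It adapts the rank-deficiency argument for low-rank semidefinite programs~\cite[Proposition 3.1]{BVB}.

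\begin{proof}[Proof of Theorem~\ref{convex}]
Put $\varepsilon=1-S(r)$. We may assume $4n^2\varepsilon<1$. Fix $\lambda\in(4n^2\varepsilon,1)$ and any channel $\Psi_0$. Let $\Omega$ be the completely depolarizing channel, so that $C_\Omega=\I/n$. Let $L_1,\dots,L_{n^2}$ be Kraus operators of $\Psi=(1-\lambda)\Psi_0+\lambda\Omega$. Define
\[
\Pi=\I\otimes\sum_{e\le r}|e\rangle\langle e|,\qquad V=U\Pi,\qquad Y(\rho)=U(\I-\Pi)(\rho\otimes\sigma)U^\dagger .
\]
The range of $V$ is spanned by $nr$ vectors, each of Schmidt rank at most $n$. It therefore lies in $\CC^n\otimes E_0$ for a subspace $E_0$ of dimension at most $n^2r$.

Choose orthonormal vectors $\xi_{el}\perp E_0$, for $e\le r$ and $l\le n^2$, such that
\begin{equation}\label{kill}
\Tr_2\bigl[Y(\rho)\,(L_l\otimes|\xi_{el}\rangle\langle e|)\,V^\dagger\bigr]=0\quad\text{for all matrices }\rho .
\end{equation}
They can be chosen one at a time, since each is subject to at most $n^2r+(n^2r-1)+n^4<k$ homogeneous linear conditions.

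Let $W=\sum_{e,l}L_l\otimes|\xi_{el}\rangle\langle e|$ and $B=WV^\dagger-VW^\dagger$. Then $W^\dagger W=V^\dagger V=\Pi$ and $V^\dagger W=0$. So $B$ has operator norm $1$, and $U_t=e^{tB}U$ satisfies $U_t\Pi=V\cos t+W\sin t$. Since $\xi_{el}\perp E_0$, the cross terms vanish under the partial trace, and
\[
\Phi_{U_t}=(\Phi_U-R_0)\cos^2t+(1-\varepsilon)\Psi\sin^2t+R_t,\qquad R_t(\rho)=\Tr_2\bigl[e^{tB}Y(\rho)e^{-tB}\bigr].
\]
We have $V^\dagger Y(\rho)=0=Y(\rho)V$. Hence $\dot R_0(\rho)=-\Tr_2[VW^\dagger Y(\rho)+Y(\rho)WV^\dagger]$, which vanishes by~\eqref{kill} and its adjoint. It follows that
\[
\Phi_{U_t}=(1-t^2)\Phi_U+t^2(\Psi+\Xi_t),\qquad\Xi_t=R_0-\varepsilon\Psi+\tfrac12\ddot R_0+O(t).
\]
By the first identity, $\Xi_t$ preserves Hermiticity and has traceless outputs.

The Choi matrices of $Y$, $R_0$ and $\varepsilon\Psi$ are positive with trace $n\varepsilon$. That of $\ddot R_0=\Tr_2[B,[B,Y(\cdot)]]$ has trace norm at most $4n\varepsilon$. So $\|C_{\Xi_t}\|_1\le4n\varepsilon+O(t)<\lambda/n$ for small $t$, and $\Omega+\Xi_t/\lambda$ is a channel. Convexity gives $F(\Psi+\Xi_t)\le F(\Psi_0)+\lambda$. For small $t\ne0$, local minimality then gives
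\[
\tF(U)\le\tF(U_t)\le(1-t^2)\tF(U)+t^2\bigl(F(\Psi_0)+\lambda\bigr).
\]
Thus $\tF(U)\le F(\Psi_0)+\lambda$. Let $\lambda$ decrease to $4n^2\varepsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thermal}}
\label{D}

Let $\sigma=\tau^{\otimes N}$, $k=d^N$ and $\kappa=(2\pi CN)^{-1/2}$. Let $X=\ln\sigma_e$, where $e$ is drawn with probability $\sigma_e$. This is a sum of $N$ independent identically distributed bounded variables with mean $-s$ and variance $C$. By the Berry--Esseen theorem~\cite{Feller}, the probability that $X$ lies in an interval differs from the corresponding Gaussian probability by $O(\kappa)$, uniformly over intervals. In particular, for every interval $I$,
\begin{equation}\label{BE}
\Pr(X\in I)\le\kappa\,(|I|+O(1)).
\end{equation}

\noindent\textbf{Part (a), upper bound.}
By~\eqref{BE},
\[
j\sigma_j\le\sum_{m\ge0}\exp(-m)\Pr(m\le X-\ln\sigma_j<m+1)\le C_0\kappa
\]
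with a constant $C_0\ge1$. Take $M=1/\kappa$ in the first inequality of~\eqref{window}, so that $\theta\le\kappa$. The difference $S(j)-S(j/M)$ is at most the sum of the $\sigma_e$ with $\kappa j<e\le j$. All of these eigenvalues are at most $C_0/j$. Those below $\kappa/j$ contribute at most $\kappa$. The logarithms of the others lie in an interval of length $\ln(C_0/\kappa)$. Hence
\[
\delta(\sigma)\le\kappa\bigl(\ln(1/\kappa)+O(1)\bigr)\sim\frac{\ln N}{\sqrt{8\pi CN}} .
\]

\noindent\textbf{Part (a), lower bound.}
We need a smaller system than the one in Appendix~\ref{B}. Put $\ell=\sqrt N/\ln N$. With $y=x+sN$, define the nondecreasing functions
\[
\phi(x)=\min\Bigl\{1,\frac{y_+}\ell\Bigr\},\qquad\psi(x)=\min\Bigl\{1,\frac{y_++\ln\max(y,1)}\ell\Bigr\}.
\]
For all real $x$ and $z$ they satisfy
\begin{equation}\label{phipsi}
\psi(x)\le\phi(z)+\exp(x-z)\,\phi(x).
\end{equation}
Indeed, this is clear if $\phi(z)=1$, and it follows from monotonicity if $\psi(x)=\phi(x)$. In the remaining case $1<y<\ell$. With $u=z-x$, the right side is then at least $(y+u+y\exp(-u))/\ell\ge(y+1+\ln y)/\ell$.

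Let $n_0=\lfloor n/3\rfloor$. Label $3n_0$ basis vectors of the system by $(i,a)\in\mathbb Z_3\times[n_0]$ and give them equal probabilities. The remaining basis vectors have probability zero as inputs and reward zero as outputs, and $U_0$ leaves them fixed. For each $i$, list the $n_0k$ items $(i,a,e)$ by decreasing $\sigma_e$ and cut the list into $n_0$ blocks of length $k$. Let $x_m^+$ and $x_m^-$ be the largest and smallest values of $\ln\sigma_e$ in block $m$. The permutation $U_0$ sends block $m$ to the $k$ slots of the output $(i,m)$. For small $\varepsilon>0$ take the rewards
\[
h((i,a),(i,m))=(1-\varepsilon)\phi(x_m^+)+\frac\varepsilon m,\qquad h((i,a),(i+1,m))=(1-\varepsilon)\psi(x_m^-),
\]
and zero otherwise.

We check the hypothesis of Proposition~\ref{exchange}. The first reward is positive and strictly decreasing in $m$. This settles pairs with the same label $i$, and pairs containing an item of probability zero. Now exchange the items $(i,a,e)$ and $(i+1,a',e')$, and omit the common factor $1/(3n_0)$. Afterwards they contribute at most $(1-\varepsilon)\sigma_e\psi(\ln\sigma_{e'})$. Before, they contributed more than $(1-\varepsilon)[\sigma_e\phi(\ln\sigma_e)+\sigma_{e'}\phi(\ln\sigma_{e'})]$. So $\chi<0$ by~\eqref{phipsi}, and $U_0$ is a local maximum.

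Compare $U_0$ with the permutation that sends block $m$ to $(i+1,m)$, and let $\varepsilon\to0$. This gives
\[
\delta_n(\sigma)\ge\sum_m\mu_m\bigl[\psi(x_m^-)-\phi(x_m^+)\bigr]\ge\E(\psi-\phi)(X)-\sum_m\mu_m\bigl[(\phi+\psi)(x_m^+)-(\phi+\psi)(x_m^-)\bigr],
\]
where $\mu_m$ is $n_0^{-1}$ times the sum of $\sigma_e$ over block $m$. The $\mu_m$ are nonincreasing and sum to $1$, so $\mu_m\le1/m$.

The brackets in the last sum add up to at most $2$. They vanish for $m\le n_0k_0/k$, where $k_0$ is the number of $e$ with $\ln\sigma_e\ge-sN+\ell$. So the last sum is at most $2k/(n_0k_0)$. The event $\sqrt N\le X+sN\le2\sqrt N$ has probability bounded away from zero, whence $k_0\ge\exp(sN-O(\sqrt N))$. By the hypothesis on $n$, the last sum is exponentially small.

Finally, $\psi-\phi\ge\ell^{-1}\ln(\ell/\ln N)$ for $\ell/\ln N\le y\le\ell-\ln\ell$. Since $\ell\to\infty$ and $\ell=o(\sqrt N)$, the variable $X+sN$ lies in this interval with probability $(1+o(1))\kappa\ell$. Thus $\E(\psi-\phi)(X)\ge(\frac12-o(1))\kappa\ln N$, which matches the upper bound.

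\medskip\noindent\textbf{Part (b).}
At a local maximum, \eqref{hess} with $A=\sqrt{-1}\,|\xi\rangle\langle\xi|$ for unit vectors $\xi$ shows that $\Lambda\ge0$. Let $\Psi$ be any channel. Apply Proposition~\ref{average} with $\Psi_e=\Psi$ for $e\le j$ and $\Psi_e=0$ otherwise. Then $\Sigma\le(nj/k)\I$, so $S(j)F(\Psi)\le(1+nj/k)\tF(U)$. Therefore
\[
F(\Psi)-\tF(U)\le1-S(j)+nj/k .
\]
Choose $\zeta>0$ with $\ln n\le(\ln d-s-2\zeta)N$ for large $N$, and let $j=\lceil\exp((s+\zeta)N)\rceil$. Then $nj/k\le2\exp(-\zeta N)$. Also $1-S(j)\le\Pr(X<-(s+\zeta)N)$, which is exponentially small by Hoeffding's inequality.

\medskip\noindent\textbf{Part (c).}
If $e$ is uniform on $[k]$, then $\ln(k\sigma_e)$ is a sum of $N$ independent identically distributed variables with mean $-D$ and positive variance. By the central limit theorem, if $j/k\to a\in(0,1)$, then
\begin{equation}\label{quantile}
\ln(k\sigma_j)=-DN+(z_a+o(1))\sqrt N ,
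\end{equation}
where $z_a$ is strictly decreasing in $a$. Theorem~\ref{convex} with $r=\lfloor(k-n^4)/(2n^2)\rfloor$ gives $\delta_n\le\delta_n^{\rm conv}\le4n^2k\sigma_r$. By~\eqref{quantile} this is the required upper bound.

For the lower bound, give the inputs $1,2,3$ probability $1/3$ each. Say that the inputs $1,2$ and their items have type $\mathsf A$, and that the input $3$ and its items have type $\mathsf B$. For $0<\varepsilon<\sigma_k$ let
\[
h(\mathsf A,1)=h(\mathsf B,1)=1,\qquad h(\mathsf A,2)=1-\varepsilon ,
\]
and let all other rewards be zero. Order the items of each type by decreasing weight $\sigma_e$, and put $m=\lfloor k/4\rfloor$. The permutation $U_0$ fills output $1$ with the first $2m$ items of type $\mathsf A$ and the first $k-2m$ items of type $\mathsf B$. It fills output $2$ with the next $k$ items of type $\mathsf A$. All other items go to the outputs $3,\dots,n$; call them idle. In terms of $e/k$, the cuts tend to $1/4$ and $3/4$ for type $\mathsf A$, and to $1/2$ for type $\mathsf B$.

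Two items at the same output form a neutral pair, and so do two idle items. A pair of the same type, or a pair containing an item of probability zero, is neutral or has $\chi<0$. For the remaining pairs, with weights $\sigma_{\mathsf A}$ and $\sigma_{\mathsf B}$, we have:
\[
\begin{array}{c|cccc}
\text{positions of }(\mathsf A,\mathsf B)&(1,\text{idle})&(\text{idle},1)&(2,1)&(2,\text{idle})\\\hline
3\chi&\sigma_{\mathsf B}-\sigma_{\mathsf A}&\sigma_{\mathsf A}-\sigma_{\mathsf B}&\varepsilon\sigma_{\mathsf A}-\sigma_{\mathsf B}&-(1-\varepsilon)\sigma_{\mathsf A}
\end{array}
\]
The first two entries are negative for large $N$ by~\eqref{quantile}, and the last two by the choice of $\varepsilon$. So $U_0$ is a local maximum.

Let $u=\lfloor k/20\rfloor$. Move the first $u$ idle items of type $\mathsf B$ to output $1$. Move $u$ items of type $\mathsf A$ from output $1$ to output $2$, and move the last $u$ items of output $2$ to the vacated slots. The objective increases by at least $\frac13(u\sigma_j-u\sigma_{j'}-2\varepsilon)$, where $j=k-2m+u$ and $j'=m+\lfloor(k-u)/2\rfloor$. Here $j/k\to0.55$ and $j'/k\to0.725$, so $\sigma_{j'}=o(\sigma_j)$ by~\eqref{quantile}. Letting $\varepsilon\to0$, we obtain
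\[
\delta_n(\sigma)\ge(1-o(1))\frac{k\sigma_j}{60}=\exp\bigl(-DN+O(\sqrt N)\bigr).
\]
This completes the proof.

\begin{thebibliography}{99}

\bibitem{Rabitz2004} H. Rabitz, M. Hsieh, C. Rosenthal. Quantum optimally controlled transition landscapes. \emph{Science} 303 (2004), 1998--2001.

\bibitem{Pechen2008} A. Pechen, D. Prokhorenko, R. Wu, H. Rabitz. Control landscapes for two-level open quantum systems. \emph{J. Phys. A} 41 (2008), 045205.

\bibitem{Oza2009} A. Oza, A. Pechen, J. Dominy, V. Beltrani, K. Moore, H. Rabitz. Optimization search effort over the control landscapes for open quantum systems with Kraus-map evolution. \emph{J. Phys. A} 42 (2009), 205305.

\bibitem{RVP} I. Russkikh, B. Volkov, A. Pechen. Quantum channels, complex Stiefel manifolds, and optimization. arXiv:2408.09820.

\bibitem{Wu2008} R. Wu, A. Pechen, H. Rabitz, M. Hsieh, B. Tsou. Control landscapes for observable preparation with open quantum systems. \emph{J. Math. Phys.} 49 (2008), 022108.

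\bibitem{WuRabitz} R.-B. Wu, H. Rabitz. Control landscapes for open system quantum operations. \emph{J. Phys. A} 45 (2012), 485303.

\bibitem{Ge} X. Ge, S. Cheng, G. Zhang, R.-B. Wu. Optimization landscapes of variational quantum algorithms. arXiv:2603.05190.

\bibitem{vDH} W. van Dam, P. Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A} 67 (2003), 060302.

\bibitem{ZTG} E. Zanoni, T. Theurer, G. Gour. Complete characterization of entanglement embezzlement. arXiv:2303.17749.

\bibitem{Montanari} A. Montanari. A Grothendieck-type inequality for local maxima. arXiv:1603.04064.

\bibitem{Mei} S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. \emph{Proc. Conference on Learning Theory} (2017).

\bibitem{Liu} Z. Liu, B. Ma, J. Zhang. The Grothendieck landscape for a class of SDPs. arXiv:2612.40367.

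\bibitem{McRae} A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. \emph{SIAM J. Optim.} 34 (2024), 1427--1454.

\bibitem{RegevVidick} O. Regev, T. Vidick. Elementary proofs of Grothendieck theorems for completely bounded norms. \emph{J. Operator Theory} 71 (2014), 491--505.

\bibitem{Watrous} J. Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\bibitem{Landauer} R. Landauer. Irreversibility and heat generation in the computing process. \emph{IBM J. Res. Dev.} 5 (1961), 183--191.

\bibitem{Wilming} H. Wilming, R. Gallego. Third law of thermodynamics as a single inequality. \emph{Phys. Rev. X} 7 (2017), 041033.

\bibitem{BVB} N. Boumal, V. Voroninski, A. S. Bandeira. Deterministic guarantees for Burer--Monteiro factorizations of smooth semidefinite programs. \emph{Comm. Pure Appl. Math.} 73 (2020), 581--608.

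\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed., Ch. XVI. Wiley, 1971.

\end{thebibliography}

\end{document}
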